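# How Long Must a Cordial Message Be? A Sharp Computational Limit on Receiver-Aware Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

In cordial learning (Shitrit and Bistritz, 2026), agents with correlated data exchange $m$-dimensional embeddings, each trained for the sender's own task. For linear models, this is optimal under an alignment assumption. We determine how much an efficient algorithm can gain by compressing for the receivers once that assumption is dropped. The benchmark is the best cordial model whose coordination layers have power gain at most $G$. If every agent may append $K$ linear features to its message, we prove that it is NP-hard to approximate this benchmark within any factor below $m(1+G)/(m+K)$. Whenever this factor is at least 1, a semidefinite program and a random projection attain it for receivers without side information. In general they lose only half a coordinate. Matching the benchmark in polynomial time therefore takes $\lceil mG\rceil$ extra coordinates, or one more. If the messages keep length $m$ and the gain stays bounded, the selfish embeddings already achieve the best possible factor, $1+G$.

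**Keywords:** Cordial Learning, Distributed Compression, Hardness of Approximation, Semidefinite Programming

## 1. Introduction

An agent that summarizes its input for its own task may discard exactly what its peers need. A sensor that predicts fire has little reason to encode vibration, even if a nearby sensor needs that reading to detect an earthquake.

Cordial learning (CL), introduced by Shitrit and Bistritz (2026), lets every agent train its embedding selfishly and lets the receivers learn how to use it. In the linear model, they prove convergence to the global optimum, assuming that each agent's best local prediction contains everything the others need from it. Their conclusions ask for a scheme in which the senders compress according to the receivers' losses.

Our goal is to find how far any efficient scheme of this kind can go. We give the algorithm every advantage except time: it is centralized, it knows the distribution, and it may lengthen the messages.

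The answer depends on the *gain* $G$ of the model we compete with, which measures how strongly a change in the embeddings moves the receivers' predictions. A one-line argument shows that selfish embeddings lose a factor of at most $1+G$. We prove three results about improving this factor.

**Lower Bound:** With $K$ extra coordinates per agent, no polynomial-time algorithm achieves a factor below $m(1+G)/(m+K)$ unless P = NP. The factor can improve only in proportion to the message length.

**Matching Algorithm:** A single algorithm, which does not know $G$, achieves this tradeoff down to factor 1, with a loss of at most half a coordinate.

**The Original Architecture:** With messages of length $m$, an efficient algorithm can improve $1+G$ by a factor of at most 2. If its coordination layers must have bounded gain, however large the constant bound, it cannot improve $1+G$ at all.

The main difficulty is to obtain the exact constant when everyone hears everyone and each sender chooses its own encoder. We superimpose many virtual channels on the senders' inputs using 4-wise independent signs. Outside a few directions, an arbitrary family of encoders then acts on these channels only through one averaged projection, whose trace is at most $K$.

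## 2. Previous Work

Our starting point is Theorem 2 of Shitrit and Bistritz (2026). It treats the aligned case, in which the optimal excess loss is zero. They also show that the global objective is nonconvex, but do not study its complexity.

The closest classical problem is the design of linear encoders for sensors that report to a fusion center. Gastpar et al. (2006) and Schizas et al. (2007) give iterative methods with local guarantees. Goela and Gastpar (2012) extend these to many receivers and bound the distortion from below using convex relaxations. Luo et al. (2005) prove that exact optimization is NP-hard. These works do not determine an approximation threshold or the number of extra dimensions that an efficient design needs, and we know of no published result that does.

Bedaywi et al. (2026) also ask how much extra communication is needed to make protocol design efficient. They study two informed agents with finite observation spaces and find an exponential blowup in the number of bits. In contrast, we have many agents with real-valued linear messages, and the blowup is a constant that we identify. In networked information aggregation (Kearns et al., 2026; Pal, 2026; Bateni et al., 2026), agents pass along predictions of one common label. The lower bounds there concern the depth of the network under a fixed message rule.

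Our objective is related to weighted low-rank approximation, which is NP-hard (Gillis and Glineur, 2011) and has additive-error algorithms of larger rank (Bhaskara et al., 2021). Our algorithm combines two known ideas: the semidefinite description of bounded factorizations (Srebro, 2004), and unbiased sampling as in Maurey's method (Pisier, 1981). Comparing selfish outcomes with the limits of efficient computation follows the viewpoint of Roughgarden (2014).

Our reductions start from Smooth Label Cover (Khot, 2002), encoded as a linear subspace as in Guruswami et al. (2012) and Briët et al. (2015). Lemma 6 below is their decoding argument with vectors in place of scalars. The data distributions built on this subspace, and their analysis, are the new part.

## 3. Problem Formulation

### 3.1 Linear Mean-Squared Error Model

We use the model of Shitrit and Bistritz (2026). Each of $N$ agents has a zero-mean input $X_i\in\mathbb R^d$ with identity covariance, and a label

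$$Y_i=A_iX_i+\sum_{j\ne i}B_j^iX_j+\nu_i\in\mathbb R^m. \tag{1}$$

The noise $\nu_i$ is centered, is independent of the inputs, and has $\mathbb E\|\nu_i\|^2=\sigma^2$. An *instance* lists the matrices in (1) and the joint covariance of the inputs, all rational. Unmarked norms are Euclidean or Frobenius norms.

Let

$$Z_j^i=X_j-\operatorname{Cov}(X_j,X_i)X_i,\qquad C_j^i=\operatorname{Cov}(Z_j^i)\preceq I,\qquad A_i^*=\mathbb E\,Y_iX_i^T .$$

A *cordial model* has embeddings $M_j\in\mathbb R^{m\times d}$ and coordination layers $\Lambda_j^i\in\mathbb R^{m\times m}$. Agent $i$ predicts $M_iX_i+\sum_{j\ne i}\Lambda_j^iM_jZ_j^i$.

We write $\Lambda M$ for the family $(\Lambda_j^iM_j)_{i\ne j}$, and $\|M\|^2=\sum_j\|M_j\|^2$. For a family $W=(W_j^i)_{i\neq j}$ of $m\times d$ matrices, define the seminorm

$$\|W\|_Z^2=\sum_i\mathbb E\Big\|\sum_{j\ne i}W_j^iZ_j^i\Big\|^2 .$$

Since $Y_i=A_i^*X_i+\sum_{j\neq i}B_j^iZ_j^i+\nu_i$ is a sum of three uncorrelated terms, the total loss in excess of $N\sigma^2$ is

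$$F(M,\Lambda)=\|M-A^*\|^2+\|B-\Lambda M\|_Z^2. \tag{2}$$

Isolated agents achieve $F_{\rm iso}=\|B\|_Z^2$. By Lemma 3 of Shitrit and Bistritz (2026), the expected gradients of CL are $2(M-A^*)$ and $\nabla_\Lambda F$. Every rest point of CL therefore uses the *selfish embeddings* $A^*$ and has excess loss $F_{\rm CL}=\min_\Lambda F(A^*,\Lambda)$. Their Assumption 1 says that $B=\Lambda A^*$ for some $\Lambda$. We do not make this assumption.

### 3.2 Gain and Extended Messages

**Definition 1.** The *gain* of $\Lambda$ is the least $G$ such that $\|\Lambda D\|_Z^2\le G\|D\|^2$ for all families $D=(D_j)$ of $m\times d$ matrices. We write $\mathrm{OPT}_G$ for the infimum of $F(M,\Lambda)$ over models of gain at most $G$.

Every model has finite gain, at most $\sum_{i\neq j}\|\Lambda_j^i\|^2$. If $\Lambda$ has gain at most $G$, the triangle and Cauchy–Schwarz inequalities give

$$F(A^*,\Lambda)\le\Big(\|B-\Lambda M\|_Z+\sqrt G\,\|M-A^*\|\Big)^2\le(1+G)\,F(M,\Lambda). \tag{3}$$

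Thus $F_{\rm CL}\le(1+G)\,\mathrm{OPT}_G$. This is the guarantee that receiver-aware compression should improve.

In a *$K$-extension*, agent $j$ broadcasts $A_j^*X_j$ together with $H_jX_j$, where $H_j\in\mathbb R^{K\times d}$ is arbitrary. Each agent then uses the best linear predictor based on its own input and all the messages. The excess loss is

$$F^+(H)=\min_{\Lambda,\Theta}\|B-\Lambda A^*-\Theta H\|_Z^2,\qquad \Theta_j^i\in\mathbb R^{m\times K}. \tag{4}$$

There is no gain restriction in (4). For $K=m$ we have $F^+(M)\le F(M,\Lambda)$, so a lower bound for $m$-extensions holds for all cordial models.

An instance has *no side information* if, for each $i$, either all $B_j^i$ vanish or $X_i$ is uncorrelated with the other inputs. This is the situation of sensors and fusion centers.

## 4. Compression Algorithm and Performance Limits

We first describe the algorithm, and then show that its guarantee cannot be improved. Let $K\ge1$. Put $K'=K$ if the instance has no side information, and $K'=K-\frac12$ otherwise.

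---

**Algorithm 1: Receiver-Aware Extension**

1. **Relax:** Over $\Lambda$, $W$ and symmetric matrices $U_j^i\in\mathbb R^{m\times m}$, $\Gamma_j\in\mathbb R^{d\times d}$, minimize to additive accuracy $\delta$
$$\|B-\Lambda A^*-W\|_Z^2+\frac1{K'}\sum_j\operatorname{Tr}\Gamma_j \tag{5}$$
subject to
$$\begin{pmatrix}U_j^i&W_j^i\\ (W_j^i)^T&\Gamma_j\end{pmatrix}\succeq0\ \ \text{for all } i\ne j,\qquad \sum_{i\ne j}\operatorname{Tr}(U_j^i)\,C_j^i\preceq I\ \ \text{for all } j. \tag{6}$$

2. **Factor:** Write $\Gamma_j=\Phi_j^T\Phi_j$, where $\Phi_j\in\mathbb R^{d\times d}$ has orthogonal rows.

3. **Project:** Output $H_j=\Xi_j\Phi_j$, where all entries of the matrices $\Xi_j\in\mathbb R^{K\times d}$ are independent. They are uniform signs if there is no side information, and standard Gaussians otherwise.

---

In Step 1, we may eliminate $\Lambda$ by least squares, drop the pairs with $C_j^i=0$, and require $\sum_j\operatorname{Tr}\Gamma_j\le K'F_{\rm iso}+1$. The feasible set is then bounded and has an explicit interior point. The ellipsoid method takes time polynomial in the instance size and $\log(1/\delta)$. As is customary, we ignore the finite precision of Steps 2 and 3.

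**Theorem 2.** *On every instance, and simultaneously for all $G>0$, Algorithm 1 satisfies*

$$\mathbb E\,F^+(H)\le\max\Big\{1,\ \frac{m(1+G)}{m+K'}\Big\}\,\mathrm{OPT}_G+\delta .$$

Our main result is the matching lower bound.

**Theorem 3.** *Fix integers $m,K\ge1$ and reals $G,\epsilon>0$. There is a polynomial-time reduction from 3SAT to Gaussian instances with $\sigma=0$, $F_{\rm iso}>0$ and no side information, such that:*

- *if the formula is satisfiable, then $\mathrm{OPT}_G\le\big(\frac1{1+G}+\epsilon\big)F_{\rm iso}$;*
- *otherwise, every $K$-extension has $F^+(H)\ge\big(\frac m{m+K}-\epsilon\big)F_{\rm iso}$.*

*Hence, for every constant $\alpha<m(1+G)/(m+K)$, no polynomial-time algorithm guarantees $F^+(H)\le\alpha\,\mathrm{OPT}_G$ unless P = NP. No randomized one guarantees this in expectation unless NP = RP.*

Without side information, the two theorems determine the approximation threshold exactly for all $m$ and all $K\le mG$. On general instances, matching $\mathrm{OPT}_G$ requires $K\ge mG$, and $K\ge mG+\frac12$ suffices. The obstacle is purely computational, since the benchmark itself uses messages of length $m$.

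Taking $K=m$ shows that no efficient training method for the original architecture achieves a factor below $(1+G)/2$. Letting $G$ grow shows that the global objective of CL has no constant-factor approximation, even if the messages may be longer by any constant factor. The remaining factor of 2 disappears when the output must have bounded gain.

**Theorem 4.** *Fix $m\ge1$, $0<G\le G'$ and $\epsilon\in(0,1)$. There is a polynomial-time reduction from 3SAT to Gaussian instances with $d=2m$, $\sigma=0$ and $F_{\rm iso}>0$, such that:*

- *if the formula is satisfiable, then $\mathrm{OPT}_G\le\big(\frac1{1+G}+\epsilon\big)F_{\rm iso}$;*
- *otherwise, $\mathrm{OPT}_{G'}\ge(1-\epsilon)F_{\rm iso}$.*

So for every constant $\alpha<1+G$, it is NP-hard to find a cordial model with gain at most $G'$ and excess loss at most $\alpha\,\mathrm{OPT}_G$. By (3), the factor $1+G$ is attained by fixing $M=A^*$ and solving the convex problem for $\Lambda$ under the gain constraint. In this sense the selfish embeddings of CL are optimal even without the alignment assumption.

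## 5. Approximation Analysis

This section contains the lemmas behind the three theorems. The theorems are deduced from them in the appendices.

### 5.1 Random Projection

The first lemma lets a receiver estimate any feature it wants from a sender's $K$ random features. Normalizing the columns in the estimator is what limits the loss to half a coordinate.

**Lemma 5.** *Let $Q\succeq0$ be a $d\times d$ matrix and let $\Xi\in\mathbb R^{K\times d}$ have independent entries. Suppose either that the entries are standard Gaussians and $K'=K-\frac12$, or that they are uniform signs, $Q$ is diagonal and $K'=K$. Then for every $z\in\mathbb R^d$ there is a vector $\hat z=\hat z(\Xi)$ in the row space of $\Xi$ with*

$$\mathbb E\hat z=z,\qquad \mathbb E(\hat z-z)^TQ(\hat z-z)\le\|z\|^2\operatorname{Tr}(Q)/K'.$$

**Proof.** By rotation invariance, we may take $Q$ diagonal in the Gaussian case too. Let $g_1,\dots,g_d$ be the columns of $\Xi$, and let $\mu_K=\mathbb E\|g_1\|$.

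We claim that $\mu_K^2\ge K'$. For signs, equality holds. For Gaussians, $\mu_{K+2}=\mu_K(K+1)/K$, so the numbers $r_K=\mu_K^2/(K-\frac12)$ satisfy

$$\frac{r_{K+2}}{r_K}=\frac{K^3+\frac32K^2-\frac12}{K^3+\frac32K^2}<1 .$$

Since $r_K\to1$ by Stirling's formula, $r_K>1$ for every $K$.

Set $\hat z=\mu_K^{-1}\,\Xi^T\sum_az_ag_a/\|g_a\|$. Then

$$\mu_K\hat z_b=z_b\|g_b\|+\sum_{a\ne b}z_a\frac{\langle g_b,g_a\rangle}{\|g_a\|}.$$

By the symmetry $g_a\mapsto-g_a$, the terms with $a\ne b$ are centered and all the terms are uncorrelated. Hence $\mathbb E\hat z_b=z_b$ and

$$\operatorname{Var}\hat z_b=\frac{(K-\mu_K^2)z_b^2+\sum_{a\ne b}z_a^2}{\mu_K^2}\le\frac{\|z\|^2}{K'} .$$

Multiply by $Q_{bb}$ and sum over $b$. ∎

### 5.2 The Hard Instance

Both lower bounds use a subspace that either contains a labeling or has only small coordinates at most vertices. The proof is in Appendix A.

**Lemma 6.** *For every $\tau\in(0,1)$ there are an integer $q$ and a polynomial-time map from 3SAT formulas to a set $V$, of size $p$, and a rational subspace $\mathcal U_0\subseteq\mathbb R^{V\times[q]}$, with the following properties.*

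- *If the formula is satisfiable, then $\sum_ve_{v,\ell(v)}\in\mathcal U_0$ for some $\ell:V\to[q]$.*
- *Otherwise, for every $Q\succeq0$ with range in $\mathcal U_0$ and $\operatorname{Tr}Q\le1$, at most $\tau p$ vertices $v$ satisfy $p\max_aQ_{(v,a),(v,a)}\ge\tau$.*

The idea of the construction is easiest to see for $m=K=1$. A receiver attached to a vertex $v$ can listen to $q$ virtual channels. If all senders use the encoder $h\in\mathcal U_0$, then channel $a$ has signal-to-noise ratio about $h_{v,a}^2/\sum_{b\ne a}h_{v,b}^2$. A labeling makes one channel almost noiseless. If $h_v$ is spread out, the $q$ ratios add up to about 1, and half of the label's variance remains.

**Parameters.** Fix a rational $\gamma\in(0,\frac12)$ and apply Lemma 6 with $\tau=\gamma^2/(4K)$. Let $n$ be the least multiple of $p$ with

$$n\ge9K(mpq)^2/\gamma^3, \tag{7}$$

and let $d=mn$. Identify the first $pqm$ coordinates of $\mathbb R^d$ with $\mathbb R^{V\times[q]}\otimes\mathbb R^m$. Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto $\mathcal U=\mathcal U_0\otimes\mathbb R^m$. Define $R_{v,a}\in\mathbb R^{m\times d}$ and $\Sigma_v\in\mathbb R^{d\times d}$ by

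$$R_{v,a}u=\sqrt p\,(\Pi u)_{v,a},\qquad \Sigma_v=\sum_aR_{v,a}^TR_{v,a},\qquad\text{so that}\qquad \frac1p\sum_v\Sigma_v=\Pi. \tag{8}$$

**Channels.** There are $n$ *receivers*. Receiver $i$ is attached to a vertex $v(i)$, and each vertex is used $n/p$ times. A *channel* is a pair $o=(i,a)\in[n]\times[q]$. Let $T_i$ and $\zeta_{i,a,b}$ be independent standard Gaussian vectors in $\mathbb R^m$. Channel $(i,a)$ carries

$$\omega_{i,a}=R_{v(i),a}^TT_i+\sum_{b\ne a}R_{v(i),b}^T\zeta_{i,a,b}\in\mathcal U .$$

Each $\omega_{i,a}$ has covariance $\Sigma_{v(i)}\preceq pI$, and the channels of different receivers are independent. The stacked vector therefore satisfies $\operatorname{Cov}(\omega)\preceq pq\,I$.

**Senders.** There are $L$ *senders*. Sender $j$ has a sign $\chi_o(j)\in\{\pm1\}$ for each channel $o$. We require that, for uniformly random $j$, any four of these signs are independent and uniform. Such a family of size $O((nq)^2)$ can be built in polynomial time (Alon et al., 1986). By repeating it, we ensure that $L\ge npq^2/\gamma$ and that $L/p$ is a perfect square.

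For $s=(s_j)_{j\le L}$ with $s_j\in\mathbb R^d$, put

$$(Js)_o=L^{-1/2}\sum_j\chi_o(j)s_j .$$

Then $JJ^T=I$. With an independent standard Gaussian $\xi\in(\mathbb R^d)^L$, set

$$\tilde X=J^T\omega+(I-J^TJ)\xi,\qquad X_j=(1-\gamma)\tilde X_j+\eta_j. \tag{9}$$

The $\eta_j$ are independent centered Gaussians that make $\operatorname{Cov}(X_j)=I$. To see that they exist, note that $\operatorname{Cov}(\tilde X_j)$ equals $(1-nq/L)I$ plus a positive semidefinite matrix of operator norm at most $npq^2/L$. It thus lies between $(1-\gamma)I$ and $(1+\gamma)I$, and

$$\gamma I\preceq\operatorname{Cov}(\eta_j)=I-(1-\gamma)^2\operatorname{Cov}(\tilde X_j)\preceq3\gamma I. \tag{10}$$

Below, $X$ denotes the stacked inputs of the senders.

**Labels.** The receivers' inputs are fresh independent standard Gaussians, and receiver $i$ has label $T_i$. One more agent, the *keeper*, has input $(T_1,\dots,T_n)$. The senders and the keeper have label zero.

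Because of the keeper, (1) holds with $\sigma=0$. The instance is rational, has polynomial size and has no side information. Moreover, $A^*=0$ and $F_{\rm iso}=mn$.

### 5.3 Loss on the Hard Instance

Given a labeling, each receiver listens to a single channel. The point to check is that this needs no more gain than if the senders' inputs were independent.

**Lemma 7.** *If the formula is satisfiable, then $\mathrm{OPT}_G\le mn\big(\frac1{1+G}+7\gamma\big)$.*

**Proof.** Let $\ell$ be given by Lemma 6, and put $o_i=(i,\ell(v(i)))$. For each receiver $i$ and sender $j$, set

$$\Lambda_j^i=\lambda\chi_{o_i}(j)I_m,\qquad \lambda^2=\frac G{(1+6\gamma)n}.$$

All other coordination layers are zero.

*Gain.* For $s\in(\mathbb R^d)^L$, let $s^i=(\chi_{o_i}(j)s_j)_j$. Treating each row of $D$ in Definition 1 separately, it suffices to show that

$$\sum_i\operatorname{Var}\langle s^i,X\rangle\le(1+6\gamma)\,n\|s\|^2. \tag{11}$$

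Let $\bar s=L^{-1/2}\sum_js_j$. Then $\|\bar s\|\le\|s\|$, and $(Js^i)_{o_i}=\bar s$ for every $i$. By (9) and (10),

$$\operatorname{Var}\langle s^i,X\rangle\le\operatorname{Var}\langle Js^i,\omega\rangle+\big(\|s\|^2-\|\bar s\|^2\big)+3\gamma\|s\|^2. \tag{12}$$

The vectors $L^{-1/2}\chi_o\chi_{o'}$, indexed by unordered pairs of distinct channels, are orthonormal. Bessel's inequality gives

$$\sum_i\sum_{o\ne o_i}\|(Js^i)_o\|^2\le2\|s\|^2 .$$

Also, $\sum_i\operatorname{Var}\langle\bar s,\omega_{o_i}\rangle\le n\|\bar s\|^2$ by (8). Using the triangle inequality, $\operatorname{Cov}(\omega)\preceq pq\,I$ and $2pq\le\gamma^2n$, we obtain

$$\sum_i\operatorname{Var}\langle Js^i,\omega\rangle\le\big(\sqrt n\,\|\bar s\|+\sqrt{2pq}\,\|s\|\big)^2\le n\|\bar s\|^2+3\gamma n\|s\|^2 .$$

Summing (12) over $i$ proves (11).

*Loss.* Let $h=p^{-1/2}\sum_ve_{v,\ell(v)}$, and let $\bar M\in\mathbb R^{m\times d}$ be $h^T\otimes I_m$ padded with zeros. Its rows are orthonormal and lie in $\mathcal U$, so $\bar M\omega_{o_i}=T_i$.

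Put $\beta=G/(1+G)$. Every sender uses $M_j=\beta\bar M/(\lambda\sqrt L)$, and the other agents use zero. Then $\|M\|^2=(1+6\gamma)mn\beta^2/G$. Receiver $i$ predicts

$$\beta\bar M(JX)_{o_i}=\beta(1-\gamma)T_i+\beta\bar M(J\eta)_{o_i}.$$

By (10), its loss is at most $m\big[(1-\beta+\beta\gamma)^2+3\gamma\big]\le m\big[(1-\beta)^2+5\gamma\big]$. The lemma follows because $\beta^2/G+(1-\beta)^2=1/(1+G)$ and $\beta^2/G\le\frac14$. ∎

The next lemma is the core of the lower bound. It allows the senders to use unrelated encoders and the receivers to use arbitrarily large coefficients.

**Lemma 8.** *If the formula is unsatisfiable, then every $K$-extension has $F^+(H)\ge mn\big(\frac m{m+K}-3\gamma\big)$.*

**Proof.** For each sender $j$, let $S_j$ be the row space of $H_j$, and let $S=\bigoplus_jS_j$. The linear functions of the senders' messages are the variables $\langle s,X\rangle$ with $s\in S$.

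Let $P_j$ be the orthogonal projection onto $\Pi S_j$. Put $P=\bigoplus_jP_j$ and $\bar P=L^{-1}\sum_jP_j$, so that $0\preceq\bar P\preceq I$ and $\operatorname{Tr}\bar P\le K$. From now on, $P_j$, $\Sigma_v$ and $R_{v,a}$ are restricted to $\mathcal U$. With $\kappa=\gamma/(2mpq)$, define on $\mathcal U$

$$\tilde P=\frac{\bar P+\kappa I}{1+\gamma},\qquad Q=(\tilde P^{-1}-I)^{-1}.$$

Since $\dim\mathcal U\le mpq$, we have

$$0\prec\tilde P\preceq(1-\gamma/4)I,\qquad\operatorname{Tr}\tilde P\le K,\qquad\operatorname{Tr}Q\le4K/\gamma. \tag{13}$$

*Step 1: The channels decouple.* The $(o,o')$ block of $JPJ^T$ is $L^{-1}\sum_j\chi_o(j)\chi_{o'}(j)P_j$. The diagonal blocks equal $\bar P$. By Bessel's inequality, the off-diagonal blocks have total squared Frobenius norm at most $2L^{-1}\sum_j\|P_j\|^2\le2K$.

Let $\Delta$ be the block-diagonal operator whose blocks all equal $\bar P+\kappa I$. Then $JPJ^T-\Delta$ has at most $r=2K/\kappa^2$ positive eigenvalues. By Sylvester's law of inertia, $\Delta^{-1/2}JP$ has at most $r$ singular values above 1.

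For $s\in S$, write $u=(\Pi s_j)_j$ and $\hat u=Ju$, and note that $Pu=u$. There is thus a subspace $S'\subseteq S$, of codimension at most $r$, on which $\hat u^T\Delta^{-1}\hat u\le\|u\|^2$. Equivalently,

$$(1+\gamma)\|u\|^2-\|\hat u\|^2\ge\sum_o\hat u_o^TQ^{-1}\hat u_o\qquad(s\in S'). \tag{14}$$

*Step 2: The channels are weak, and their total strength is at most $K$.* Define

$$\mathsf N_v=Q^{-1}+\Sigma_v,\qquad\Omega_{v,a}=R_{v,a}\mathsf N_v^{-1}R_{v,a}^T,\qquad\Omega_v=\sum_a\Omega_{v,a}.$$

By (8), the average of $\mathsf N_v$ over $v$ is $Q^{-1}+I=\tilde P^{-1}$. Operator convexity of the inverse gives $p^{-1}\sum_v\mathsf N_v^{-1}\succeq\tilde P$. Since $\operatorname{Tr}\Omega_v=\operatorname{Tr}(\Sigma_v\mathsf N_v^{-1})=\operatorname{Tr}(I-Q^{-1}\mathsf N_v^{-1})$, we get

$$\frac1p\sum_v\operatorname{Tr}\Omega_v\le\operatorname{Tr}(I-Q^{-1}\tilde P)=\operatorname{Tr}\tilde P\le K. \tag{15}$$

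Extend $Q$ by zero, and let $Q_0$ be its partial trace over $\mathbb R^m$. Then $Q_0\succeq0$ has range in $\mathcal U_0$ and trace at most $4K/\gamma$. Since $\mathsf N_v^{-1}\preceq Q$, we have $\operatorname{Tr}\Omega_{v,a}\le p\,(Q_0)_{(v,a),(v,a)}$. Lemma 6, applied to $\gamma Q_0/(4K)$, shows that all but at most $\gamma p$ vertices satisfy

$$\Omega_{v,a}\preceq\gamma I\quad\text{for every }a. \tag{16}$$

*Step 3: The loss of one receiver.* Fix a receiver $i$ whose vertex $v$ satisfies (16), and a coordinate $k\in[m]$. For $s\in S'$, let $\mathcal E$ be the mean-squared error of $\langle s,X\rangle/(1-\gamma)$ as an estimate of $T_{i,k}$. We bound the contributions of the independent sources in (9) separately.

By (10), the sources $\xi$ and $\eta$ contribute at least $(1+\gamma)\|s\|^2-\|Js\|^2$. This is at least the left side of (14), because $(1+\gamma)I-J^TJ$ is positive semidefinite and commutes with the blockwise projection $\Pi$.

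The rest of the estimate is $\langle\hat u,\omega\rangle$. Put $y_a=R_{v,a}\hat u_{i,a}$ and $t_a=\hat u_{i,a}^T\mathsf N_v\hat u_{i,a}$. The source $T_i$ contributes $\|e_k-\sum_ay_a\|^2$. The sources $\zeta_{i,a,b}$ contribute $\sum_a(\hat u_{i,a}^T\Sigma_v\hat u_{i,a}-\|y_a\|^2)$. Keeping only the channels of receiver $i$ in (14), we obtain

$$\mathcal E\ge\Big\|e_k-\sum_ay_a\Big\|^2+\sum_a\big(t_a-\|y_a\|^2\big). \tag{17}$$

For every $c\in\mathbb R^m$, Cauchy–Schwarz gives $\langle c,y_a\rangle^2\le t_a\,c^T\Omega_{v,a}c$. In particular, $\|y_a\|^2\le\gamma t_a$ by (16). Therefore

$$t_a-\|y_a\|^2\ge(1-\gamma)t_a\ge2\langle c,y_a\rangle-\frac{c^T\Omega_{v,a}c}{1-\gamma}.$$

The first term of (17) is at least $2\langle c,e_k-\sum_ay_a\rangle-\|c\|^2$. Adding these bounds cancels the $y_a$ and gives

$$\mathcal E\ge2c_k-\frac{c^T(I+\Omega_v)c}{1-\gamma}.$$

Maximize over $c$ and sum over $k$. Using only $S'$, receiver $i$ has loss at least

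$$(1-\gamma)\operatorname{Tr}\big[(I+\Omega_v)^{-1}\big]\ge\frac{(1-\gamma)\,m^2}{m+\operatorname{Tr}\Omega_v}. \tag{18}$$

*Step 4: Summation.* The right side of (18) is at most $m$ and is convex in $\operatorname{Tr}\Omega_v$. By (15) and Jensen's inequality, and after discarding the vertices that violate (16), the total loss using only $S'$ is at least $mn\big(\frac m{m+K}-2\gamma\big)$.

The receivers' inputs, and hence their messages, are independent of everything else and do not help. The rest of $S$ and the keeper's message enlarge the space of available random variables by at most $r+K$ dimensions, and $r+K\le\gamma n$ by (7). Adjoining a unit-variance variable $\phi$ orthogonal to the current space lowers the total loss by $\sum_{i,k}(\mathbb E\,T_{i,k}\phi)^2$. This is at most 1, because the $T_{i,k}$ are orthonormal. The lemma follows. ∎

## 6. Conclusions

We identified what efficient receiver-aware compression can add to linear cordial learning. Selfish embeddings are within a factor $1+G$ of the best model of gain $G$. Appending $K$ coordinates divides this factor by $1+K/m$, up to half a coordinate and until the factor reaches 1. Any greater improvement is NP-hard. The lower bounds hold with the distribution known, so they also apply to every polynomial-time training scheme that uses samples or feedback.

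The results are worst-case and concern linear messages. Algorithm 1 is a centralized design from second moments, and we have not given a distributed implementation. Two quantitative questions remain open. One is whether side information really costs a fraction of a coordinate. The other is where, between $(1+G)/2$ and $1+G$, the threshold lies for the original architecture when the output may have unbounded gain.

## Appendix A. Proof of Lemma 6

We use the following result of Guruswami et al. (2012), as stated in Theorem 2.1 of Briët et al. (2015).

For all $\zeta,\beta>0$ there are integers $q,q'$, and an integer $t$ depending only on $\zeta$, with this property. Given a regular graph $(V,E)$ with a map $\pi_{ev}:[q]\to[q']$ for each edge $e$ and endpoint $v$, it is NP-hard to distinguish whether some labeling $\ell:V\to[q]$ satisfies every edge, or every labeling satisfies less than a $\zeta$ fraction of the edges. An edge $e=vw$ is satisfied if $\pi_{ev}(\ell(v))=\pi_{ew}(\ell(w))$. Moreover, the instances have three properties:

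1. For every $v$ and all $a\ne b$, at most a $\beta$ fraction of the edges $e$ at $v$ have $\pi_{ev}(a)=\pi_{ev}(b)$.
2. Every fiber of every $\pi_{ev}$ has size at most $t$.
3. Every set of $\theta|V|$ vertices induces at least $\theta^2|E|/2$ edges.

Choose $\zeta=\tau^6/2^{10}$, and then $\beta=\tau^6/(2^{14}t^4)$. Let $\mathcal U_0$ consist of the vectors $h$ such that

$$\sum_{a\in\pi_{ev}^{-1}(c)}h_{v,a}=\sum_{b\in\pi_{ew}^{-1}(c)}h_{w,b}\qquad\text{for all }e=vw\in E,\ c\in[q']. \tag{19}$$

The indicator vector of a satisfying labeling obeys (19). This proves the first claim.

Now suppose that some $Q$ violates the second claim. Let $y_{v,a}$ be the rows of $\sqrt p\,Q^{1/2}$. These vectors obey (19), and $\sum_{v,a}\|y_{v,a}\|^2\le p$. By Markov's inequality, there is a set $V_0$ of at least $\tau p/2$ vertices with

$$\max_a\|y_{v,a}\|\ge\sqrt\tau,\qquad\sum_a\|y_{v,a}\|^2\le2/\tau .$$

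For $v\in V_0$, define

$$I_v=\{a:\|y_{v,a}\|\ge\sqrt\tau/2\},\qquad I_v'=\{a:\|y_{v,a}\|\ge\sqrt\tau/(4t)\}.$$

Then $|I_v|\le8/\tau^2$ and $|I_v'|\le32t^2/\tau^2$.

The set $V_0$ induces at least $\tau^2|E|/8$ edges. By property 1, at most $\beta(32t^2/\tau^2)^2|E|=\tau^2|E|/16$ of them have an endpoint $v$ at which $\pi_{ev}$ is not injective on $I_v'$. Let $e=vw$ be one of the remaining edges. Choose $a$ with $\|y_{v,a}\|\ge\sqrt\tau$, and let $c=\pi_{ev}(a)$.

Each side of (19) has at most one term indexed by $I_v'$ or $I_w'$, respectively, and its other terms have total norm at most $\sqrt\tau/4$. The left side therefore has norm at least $3\sqrt\tau/4$. It follows that some $b\in I_w$ has $\pi_{ew}(b)=c$.

Label each $v\in V_0$ by a uniformly random element of $I_v$. The expected fraction of satisfied edges is at least $(\tau^2/16)(\tau^2/8)^2=\zeta$. Hence the formula is satisfiable. ∎

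## Appendix B. Proof of Theorem 2

*The expected loss is at most the value of (5).* Fix a feasible point. By the Schur complement of the first constraint in (6), we can write $W_j^i=\Psi_j^i\Phi_j$ with $\|\Psi_j^i\|^2\le\operatorname{Tr}U_j^i$.

Apply Lemma 5 to each row of $\Psi_j^i$, with $\Xi=\Xi_j$ and $Q=\Phi_jC_j^i\Phi_j^T$. If there is no side information, we omit the agents $i$ for which all $B_j^i$ vanish, since their excess loss is zero. For the other agents $C_j^i=I$, so $Q$ is diagonal as the lemma requires.

We obtain matrices $\hat W_j^i=\hat\Psi_j^i\Phi_j$ of the form $\Theta_j^iH_j$, which depend only on $\Xi_j$. They satisfy $\mathbb E\hat W_j^i=W_j^i$ and

$$\mathbb E\big\|(\hat W_j^i-W_j^i)Z_j^i\big\|^2\le\frac1{K'}\operatorname{Tr}(U_j^i)\operatorname{Tr}(\Gamma_jC_j^i).$$

The errors $\hat W_j^i-W_j^i$ are centered and independent over $j$, so all cross terms vanish. Hence

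$$\mathbb E\,F^+(H)\le\|B-\Lambda A^*-W\|_Z^2+\frac1{K'}\sum_j\operatorname{Tr}\Big(\Gamma_j\sum_{i\ne j}\operatorname{Tr}(U_j^i)\,C_j^i\Big).$$

By the second constraint in (6), this is at most (5).

*The minimum of (5) is small.* Let $(M,\Lambda)$ have gain at most $G$. Put $D=M-A^*$, $a=\|D\|^2$ and $b=\|B-\Lambda M\|_Z^2$, so that $F(M,\Lambda)=a+b$.

Apply Definition 1 to the family whose only nonzero member is $e_ku^T$, at agent $j$. This gives $\sum_{i\neq j}\|\Lambda_j^ie_k\|^2\,u^TC_j^iu\le G\|u\|^2$ for every $u\in\mathbb R^d$. Summing over $k\in[m]$,

$$\sum_{i\ne j}\|\Lambda_j^i\|^2C_j^i\preceq mG\,I .$$

For every $\theta\in[0,1]$, the following point is therefore feasible:

$$U_j^i=\frac{\Lambda_j^i(\Lambda_j^i)^T}{mG},\qquad W_j^i=\theta\Lambda_j^iD_j,\qquad\Gamma_j=mG\theta^2D_j^TD_j .$$

Here $B-\Lambda A^*-W=(B-\Lambda M)+(1-\theta)\Lambda D$. Writing $x=K'/m$, the value of (5) is at most

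$$\big(\sqrt b+(1-\theta)\sqrt{Ga}\,\big)^2+\theta^2Ga/x. \tag{20}$$

If $x\ge G$, take $\theta=1$. Then (20) is at most $a+b$.

If $x<G$, let $\alpha=(1+G)/(1+x)>1$ and take $\theta=\alpha x/G$, so that $1-\theta=(\alpha-1)/G$. Using $(y+z)^2\le\alpha y^2+\frac\alpha{\alpha-1}z^2$, we bound (20) by

$$\alpha b+\frac{\alpha(\alpha-1)+\alpha^2x}G\,a=\alpha(a+b).$$

Taking the infimum over $(M,\Lambda)$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

Use the instance of Section 5.2 with $\gamma\le\epsilon/7$. Since $F_{\rm iso}=mn$, the two cases are Lemmas 7 and 8.

Given $\alpha<m(1+G)/(m+K)$, choose $\epsilon$ so that $\alpha\big(\frac1{1+G}+\epsilon\big)<\frac m{m+K}-\epsilon$. Run the supposed algorithm and compute $F^+(H)$ by least squares. Accept if $F^+(H)<\big(\frac m{m+K}-\epsilon\big)F_{\rm iso}$.

An unsatisfiable formula is never accepted. A satisfiable formula is always accepted if the algorithm is deterministic. If the guarantee holds in expectation, Markov's inequality shows that it is accepted with at least a positive constant probability. ∎

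## Appendix D. Proof of Theorem 4

Each sender will have a strong label of its own, which dominates its message. The receiver must cancel these labels, and this confines its coefficients to a hard subspace.

**Construction.** Let $c=1+\sqrt{G'}$, and apply Lemma 6 with $\tau=(\epsilon/(4mc^2))^2$. Choose polynomially bounded integers $w$ and $\rho$ with

$$w^2\ge2c^2m^2p\,2^q/\epsilon,\qquad\rho\ge(1+w^2G)/\epsilon .$$

The senders are the $L=p\,2^q\rho$ triples $j=(v,x,k)\in V\times\{\pm1\}^q\times[\rho]$. For $h\in\mathcal U_0$, define $f(h)\in\mathbb R^L$ by

$$f(h)_{v,x,k}=\sqrt p\sum_ah_{v,a}x_a .$$

Then $\|f(h)\|^2=L\|h\|^2$ and $\|f(h)\|_\infty=\sqrt p\max_v\|h_v\|_1$.

Let $P$ be the orthogonal projection onto the rational subspace $f(\mathcal U_0)$. Vectors in this subspace do not depend on $k$, so $P_{jj}\le1/\rho$. The matrix $\Sigma=I-P+\operatorname{diag}(P)$ has unit diagonal and satisfies

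$$I-P\preceq\Sigma\preceq I-P+\rho^{-1}I. \tag{21}$$

Sender $j$ has the centered Gaussian input $X_j=(\mu_j,\zeta_j)\in\mathbb R^{2m}$. Here $\operatorname{Cov}(\mu_j,\mu_{j'})=\Sigma_{jj'}I_m$, and the $\zeta_j$ are standard Gaussians independent of everything else. Its label is $w\mu_j$, so $A_j^*=(wI,0)$. One receiver, agent 0, has an independent input and the label $\sum_j\zeta_j$. Thus $F_{\rm iso}=mL$.

Write $M_j=(wI+D_j',D_j)$ and $\Lambda_j=\Lambda_j^0$. By (2),

$$F\ge\sum_j\Big(\|D_j'\|^2+\|D_j\|^2+\|I-\Lambda_jD_j\|^2\Big)+\mathbb E\Big\|\sum_j\Lambda_j(wI+D_j')\mu_j\Big\|^2. \tag{22}$$

Equality holds when $M_0$ and the senders' coordination layers vanish.

**Satisfiable formulas.** The sign vector $s_{v,x,k}=x_{\ell(v)}$ lies in the range of $P$. With $\lambda^2=G/(1+1/\rho)$, take

$$\Lambda_j=\lambda s_jI,\qquad D_j=\Lambda_j/(1+\lambda^2),\qquad D_j'=0,$$

and set the remaining parameters to zero. By (21), the senders' joint covariance is at most $(1+1/\rho)I$, so the gain is at most $G$. Also $s^T\Sigma s\le L/\rho$. Hence

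$$\frac F{mL}\le\frac1{1+\lambda^2}+\frac{w^2G}\rho\le\frac1{1+G}+\frac{1+w^2G}\rho\le\frac1{1+G}+\epsilon .$$

**Unsatisfiable formulas.** Consider a model of gain at most $G'$. We may assume that $F\le mL$. Then $\sum_j\|D_j'\|^2\le mL$, and the gain bound gives $\mathbb E\|\sum_j\Lambda_jD_j'\mu_j\|^2\le G'mL$. By (22) and the triangle inequality,

$$\mathbb E\Big\|\sum_j\Lambda_j\mu_j\Big\|^2\le\frac{c^2mL}{w^2}\le\frac{\epsilon\rho}{2m}. \tag{23}$$

Fix one of the $m^2$ matrix positions, and let $z\in\mathbb R^L$ list the entries of the $\Lambda_j$ in that position. By (21) and (23),

$$\|z-Pz\|^2\le z^T\Sigma z\le\epsilon\rho/(2m)\le\rho .$$

The gain bound, applied to a single sender, gives $\|z\|_\infty\le\sqrt{G'}$. Each entry of $Pz$ is repeated $\rho$ times, so the last display forces $\|Pz\|_\infty\le\sqrt{G'}+1=c$.

Write $Pz=c\,f(h)$ with $h\in\mathcal U_0$. Then $\sqrt p\,\|h_v\|_1\le1$ for every $v$, and therefore

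$$p\|h_v\|^2\le\sqrt p\,\|h_v\|_\infty\le1 .$$

In particular, $\|h\|\le1$. Lemma 6 with $Q=hh^T$ shows that $\sqrt p\,\|h_v\|_\infty<\sqrt\tau$ for all but at most $\tau p$ vertices. Averaging the last display over $v$ gives $\|h\|^2\le\tau+\sqrt\tau\le2\sqrt\tau$. Consequently,

$$\|z\|^2\le2c^2\sqrt\tau\,L+\frac{\epsilon\rho}{2m}\le\frac{\epsilon L}m .$$

Summing over the $m^2$ positions gives $\sum_j\|\Lambda_j\|^2\le\epsilon mL$. Finally,

$$\|D_j\|^2+\|I-\Lambda_jD_j\|^2\ge m+\|D_j\|^2-2\operatorname{Tr}(\Lambda_jD_j)\ge m-\|\Lambda_j\|^2,$$

so (22) yields $F\ge(1-\epsilon)mL$. ∎

## References

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4), 1986.

M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam. Optimal rates for agentic networked information aggregation. arXiv:2609.05318, 2026.

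M. Bedaywi, S. Emmons, N. Haghtalab, and S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.

A. Bhaskara, A. K. Ruwanpathirana, and M. Wijewardena. Additive error guarantees for weighted low rank approximation. In *ICML*, 2021.

J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. In *FOCS*, 2015. Theorem numbering follows arXiv:1412.4413.

M. Gastpar, P. L. Dragotti, and M. Vetterli. The distributed Karhunen–Loève transform. *IEEE Transactions on Information Theory*, 52(12), 2006.

N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 32(4), 2011.

N. Goela and M. Gastpar. Reduced-dimension linear transform coding of correlated signals in networks. arXiv:1202.6299, 2012.

V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. In *SODA*, 2012.

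M. Kearns, A. Roth, and E. Ryu. Networked information aggregation via machine learning. In *SODA*, 2026.

S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *FOCS*, 2002.

Z.-Q. Luo, G. B. Giannakis, and S. Zhang. Optimal linear decentralized estimation in a bandwidth constrained sensor network. In *ISIT*, 2005.

A. Pal. Optimal lower bounds for networked information aggregation. arXiv:2608.15472, 2026.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

T. Roughgarden. Barriers to near-optimal equilibria. In *FOCS*, 2014.

I. D. Schizas, G. B. Giannakis, and Z.-Q. Luo. Distributed estimation using reduced-dimensionality sensor observations. *IEEE Transactions on Signal Processing*, 55(8), 2007.

S. Shitrit and I. Bistritz. Cordial learning: Distributed training with correlated data. arXiv:2610.03330, 2026.

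N. Srebro. *Learning with Matrix Factorizations*. PhD thesis, MIT, 2004.
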